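# The Cost of Certifying Optimal Rule Lists for Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

CORELS finds a rule list that minimizes training error plus $\lambda$ times length, and proves that no list does better. We bound the worst-case cost of such a proof. Fix $q,c\ge2$, consider $J$ attributes with $q$ values each and antecedents with at most $c$ equality clauses, and let $D=(q-1)^c\binom Jc$. On data with $2^{o(J)}$ distinct feature vectors, breadth-first CORELS evaluates at most $2^{(1+o(1))D}$ prefixes. For binary attributes, all two-clause antecedents and small $\lambda$, this is about the fourth root of the published bound.

For $\lambda\le 1/(2D)$, we prove a matching unconditional lower bound, using polynomially many feature vectors and a chosen antecedent set. It holds for all certificates that add up nonnegative functions from a label-independent dictionary of size $2^{J^A}$, for any fixed $A$. It therefore covers linear programs and $(\min,+)$ dynamic programs. For larger $\lambda\to0$, our upper and lower exponents agree to first order if $\lambda D\to\infty$, and within a factor $2+o(1)$ otherwise.

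Finally, the restriction on feature vectors is necessary. Without it, CORELS can need $3^{(1-o(1))D}$ evaluations on binary attributes, where its equivalent support variant needs only $2^{(1+o(1))D}$.

## 1. Introduction

A rule list is a predictive model that a person can read in full. When a list is proposed for a consequential decision, it matters whether a better one was overlooked. The CORELS algorithm of Angelino et al. (2018) answers this question by branch-and-bound. In their experiments, the optimal list appears early, and most of the running time goes to certifying it.

Their strongest worst-case guarantee comes from symmetry-aware pruning. With $M$ antecedents and $K=\lfloor 1/(2\lambda)\rfloor$, the number of evaluated prefixes is at most

$$1+\sum_{k=1}^{\min(K,M)}k\binom Mk. \tag{1}$$

They suggest stronger symmetry bounds and better search policies as ways to reduce the work. We ask how far (1) can be improved, by these means or by other kinds of certificate.

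Bound (1) treats the antecedents as unrelated. For categorical data they share attributes, and Figure 1 shows the effect.

> **if** $(x_1=1)$ **and** $(x_3=0)$ **then predict** *yes*
> **else if** $(x_2=1)$ **and** $(x_3=1)$ **then predict** *no*
> **else if** $(x_1=1)$ **and** $(x_2=1)$ **then predict** *yes*
> **else predict** *no*
>
> *Figure 1: With binary attributes, the third rule captures nothing on any data set.*

Enumerating all antecedents gives $M\approx q^c\binom Jc$. We show that the relevant quantity is the smaller number $D=(q-1)^c\binom Jc$. If the data have $2^{o(J)}$ distinct feature vectors, then breadth-first CORELS behaves as though it had only $D$ antecedents. This requires no change to the algorithm.

We then show that a broad class of methods can do essentially no better in the worst case. We allow a certificate to choose its terms after seeing the labels, from a dictionary of $2^{J^A}$ functions fixed beforehand. Our lower bound has the same exponent as our upper bound, to first order, when $K\ge D$ and when $1\ll K\ll D$. In between, the exponents differ by a factor of at most $2+o(1)$. The main difficulty is to build an instance with about $D$ interacting choices out of only $J$ attributes, without losing a constant factor.

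We also identify a setting where one proposed improvement does change the exponent. On binary data with exponentially many feature vectors, the equivalent support bound can be exponentially stronger than the permutation bound.

## 2. Related Work

Hancock et al. (1996) proved that short decision lists are hard to approximate, under complexity assumptions. Hu et al. (2019) compare the search spaces of rule lists and trees by counting all ordered selections of antecedents. Rudin and Ertekin (2018) give mixed-integer formulations for rule lists. We know of no earlier matching bounds on the cost of certifying them.

Exact exponents have usually been justified by the Exponential Time Hypothesis or its strong form. Refutations of that hypothesis were announced in 2026 (see Alman et al., 2026; MIT Hardness Group et al., 2026). Our results use no complexity assumption. They concern certificates, and do not bound the running time of arbitrary algorithms.

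Our upper bound is related to a conjecture of Bollobás et al. (2003), proved by Balogh et al. (2023) following Dong et al. (2022). It counts the functions that $c$-DNF formulas define on the Boolean cube. We count sets of antecedents, over any alphabet, on a subexponential sample. Theorem 9 shows that our count would be false on the whole cube. We use the fingerprint idea of the container method (Balogh et al., 2015; Saxton and Thomason, 2015), together with a dimension argument.

Our lower bound builds on the theory of extended formulations (Yannakakis, 1991; Fiorini et al., 2015). The closest work is that of Chan et al. (2016) and Kothari et al. (2017). Their bounds concern a fixed linear program and lose constant factors in the exponent. We need a sharp exponent, and a dictionary that may be far larger than the certificate. We borrow the following ideas.

- From Chan et al., we take the random choice of an instance after the formulation is fixed.
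- From Kothari et al., we take the use of decaying Fourier coefficients.
- The decomposition into dense pieces comes from Göös et al. (2016, 2017).
- The signed density for linear equations follows Grigoriev (2001) and Schoenebeck (2008). Beck and Impagliazzo (2013) used large fields to obtain nearly full width.

## 3. Certifying Optimal Rule Lists

We first fix notation (§3.1), define certificates (§3.2), and summarize our bounds (§3.3). We then prove the upper bounds (§3.4–3.5), the lower bounds (§3.6–3.8), and the separation (§3.9).

### 3.1 Notation

The integers $q,c\ge2$ are fixed, and implicit constants may depend on them. Logarithms have base two. Let $X\subseteq\{0,\dots,q-1\}^J$ be a set of $N$ distinct feature vectors. A *data set* on $X$ is a rational probability distribution $w$ on $X\times\{0,1\}$. It records the fraction of observations with each vector and label.

An *antecedent* is a conjunction of at most $c$ clauses $x_j=a$ on distinct attributes. A *term* is an antecedent with exactly $c$ clauses. Rule lists use distinct antecedents from a given set $S$ of size $M$. A rule *captures* $x$ if it is the first rule whose antecedent $x$ satisfies.

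A prefix is *live* if each of its rules captures some vector of $X$. The antecedents of a live prefix form a *live set*.

### 3.2 Objective Function and Certificates

Fix a rational $\lambda\in(0,1/2]$. A list $d$ with $|d|$ rules, not counting the default, has objective

$$R(d,w)=\sum_{x,y}w(x,y)\,\mathbf 1[d(x)\ne y]+\lambda|d|.$$

Its minimum $R^*(w)$ is at most $1/2$.

For a prefix $\pi$, let $b(\pi)$ be the weight that its rules misclassify, plus $\lambda|\pi|$. Group the uncaptured vectors by the antecedents they satisfy, and let $b_0(\pi)$ be the total weight of the minority labels in these groups. CORELS expands a prefix by evaluating all its one-rule extensions, with majority labels. It discards a prefix $\pi$ for three reasons.

- *Support bounds:* its last rule correctly classifies weight less than $\lambda$.
- *Objective bounds:* $b(\pi)+b_0(\pi)+\lambda$ is at least the best objective found so far.
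- *Permutation bound:* a permutation of $\pi$ with no larger $b$ is retained.

Angelino et al. also prove two stronger symmetry bounds. The *equivalent support bound* compares $\pi$ with any prefix that captures the same data. The *similar support bound* discards $\pi$ if some $\pi'$ is known to have no improving extension and $b(\pi)-b(\pi')\ge\chi$. Here $\chi$ is the weight captured by exactly one of the two prefixes.[^1]

[^1]: They also state a variant with an extra $\lambda$ on the left. We exclude it because it is unsound: it can discard $\pi$ when $\chi=0$ and $b(\pi)=b(\pi')-\lambda/2$.

To reason about other methods, we need a general notion of certificate. A *dictionary* is a finite set $\mathcal H$ of nonnegative functions on rule lists. It may depend arbitrarily on $X$, $S$ and $\lambda$, but not on $w$. A *certificate of length $s$* for $w$ is an identity

$$R(d,w)-R^*(w)=\sum_{i=1}^s\gamma_i\,h_i(d)\quad\text{for all }d,\qquad \gamma_i\ge0,\ h_i\in\mathcal H. \tag{2}$$

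Both the coefficients and the selected functions may depend arbitrarily on $w$.

For example, suppose that $\pi$ is pruned because $b(\pi)\ge R^*(w)$. For lists that start with $\pi$, the left side of (2) equals

$$\bigl(b(\pi)-R^*(w)\bigr)+\lambda\bigl(|d|-|\pi|\bigr)+\sum_{x\text{ uncaptured},\,y}w(x,y)\mathbf 1[d(x)\ne y].$$

Multiplying by the indicator that $d$ starts with $\pi$ gives $O(N)$ terms of the required form.

We consider dictionaries with at most $2^{J^A}$ members, for any constant $A$. This admits all nonnegative functions described by fewer than $J^A$ bits in a fixed language. Some limit is needed, since otherwise the left side of (2) could itself be in the dictionary.

### 3.3 Overview of the Bounds

Recall that $K=\lfloor1/(2\lambda)\rfloor$ and $D=(q-1)^c\binom Jc$. Put $\bar K=\min(K,D)$ and $B(n,K)=\sum_{k\le K}\binom nk$. Our upper and lower exponents are

$$U=\log B(D,K),\qquad L=\bar K\log\bigl(1+\lfloor D/\bar K\rfloor\bigr).$$

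If $K\ge D$, then $U=L=D$. For $K\le D$, we have $(D/K)^K\le B(D,K)\le\min\{2^D,(eD/K)^K\}$. Hence $U=(1+o(1))L$ if $K=o(D)$, and $U\le2L$ always. We prove the following.

- If $\log N=o(J)$ and $\bar K\to\infty$, breadth-first CORELS evaluates at most $2^{(1+o(1))U}$ prefixes. (§3.5, Theorem 2)
- For large $\bar K$, some instances with polynomial $N$ need certificates of length $2^{(1-\varepsilon)L}$. (§3.6, Theorem 4)
- The same exponent applies to linear and dynamic programs, and to CORELS with both stronger symmetry bounds. (§3.7, Corollary 7; §3.8, Proposition 8)
- The condition $\log N=o(J)$ cannot be relaxed. (§3.9, Theorem 9)

### 3.4 Container Bound

Every prefix that passes the support bounds is live. We show that all live sets fit inside a few sets of size about $D$.

**Lemma 1 (Container bound).** *Let $\eta=(\log(NJ)/J)^{1/3}$. There is a family of $2^{O(\eta D)}$ sets of antecedents, each of size at most $(1+O(\eta))D$, such that every live set is contained in one of them.*

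**Proof.** There are $O(D)$ antecedents in all, so we may assume that $\eta$ is below a small constant. Put $r=\lceil\eta^2J\rceil$ and $n=\lceil1/\eta\rceil+c$. Let $M_c=q^c\binom Jc$ be the number of possible terms, and let $T(x)$ be the set of those that $x$ satisfies.

*Fingerprints.* Let $t_1,\dots,t_k$ be the terms of a live prefix, in order. Choose $x^{(j)}\in X$ captured by $t_j$. Start with $A_0=\emptyset$ and scan $j=k,\dots,1$. If the current set is $A_i$ and $|T(x^{(j)})\setminus A_i|\ge r$, record the pair $(x^{(j)},t_j)$ and put $A_{i+1}=A_i\cup T(x^{(j)})$.

At most $M_c/r$ pairs are recorded. So there are at most $(NM_c+1)^{M_c/r}=2^{O(\eta D)}$ recorded sequences. Each sequence determines the sets $A_i$, and hence the set

$$C=\{t:\ t\in T(x)\setminus A_i\text{ and }|T(x)\setminus A_i|<r\text{ for some }x\in X\text{ and some }i\}.$$

A vector captured by a later rule does not satisfy $t_j$. Thus $t_j$ is outside the current set when it is scanned, and it is either recorded or in $C$.

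The container consists of $C$, the recorded terms, and all antecedents with fewer than $c$ clauses. The last two groups have total size $O(\eta D)$. It remains to bound $|C|$.

*Size.* For $t\in C$, let $i(t)$ be the largest $i$ with $t\notin A_i$. Since the sets $A_i$ increase, some $x_t\in X$ satisfies $t$ and has $|T(x_t)\setminus A_{i(t)}|<r$. Say that $t'\in C\setminus\{t\}$ *blocks* $t$ if $x_t$ satisfies $t'$ and $i(t')\ge i(t)$.

Every blocker lies in $T(x_t)\setminus A_{i(t)}$, so $t$ has fewer than $r$ blockers. Each uses an attribute outside $t$, because distinct terms on the same attributes cannot hold together.

Choose a uniformly random set $I$ of $n$ attributes. Let $C_I$ consist of the terms of $C$ that lie within $I$ and have no blocker within $I$. Given that $t$ lies within $I$, each blocker does so with probability at most $n/J$. Therefore

$$\mathbb E|C_I|\ge|C|\,\frac{\binom nc}{\binom Jc}\Bigl(1-\frac{rn}J\Bigr). \tag{3}$$

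The terms of $C_I$ are linearly independent as real functions on $\{0,\dots,q-1\}^I$. Indeed, take a nontrivial combination and a term $t$ in it with the smallest $i(t)$. At $x_t$, every other term in the combination vanishes.

Substituting $\mathbf 1[x_j=0]=1-\sum_{a\ne0}\mathbf 1[x_j=a]$ shows that all terms lie in the span of conjunctions of at most $c$ clauses with nonzero values. Hence

$$|C_I|\le\sum_{i\le c}(q-1)^i\binom ni=\bigl(1+O(1/n)\bigr)(q-1)^c\binom nc.$$

Both $1/n$ and $rn/J$ are $O(\eta)$, so (3) gives $|C|\le(1+O(\eta))D$. ∎

### 3.5 Upper Bound on the Number of Prefix Evaluations

Let $\Lambda$ be the number of live sets of size at most $K$.

**Theorem 2 (Upper bound on prefix evaluations).** *Breadth-first CORELS evaluates at most $1+M\Lambda$ prefixes, and $\Lambda\le2^{U+O(\eta D)}$. If $\log N=o(J)$ and $\bar K\to\infty$, then $1+M\Lambda\le2^{(1+o(1))U}$.*

**Proof.** An expanded prefix is live and has length at most $K$. Breadth-first search generates all prefixes of one length before expanding any of them. By the permutation bound, it therefore expands each live set at most once. Lemma 1 and the inequality $B(D+j,K)\le2^jB(D,K)$ give the bound on $\Lambda$.

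Now let $\eta\to0$. If $K\ge\sqrt\eta D$, then $U\ge\bar K\ge\sqrt\eta D$, so $\eta D=o(U)$. Otherwise $D/K>\eta^{-1/2}$, and $M=O(D)$ gives

$$\log\Lambda\le\log B(M,K)\le K\log(D/K)+O(K)\le(1+o(1))U.$$

Finally, $\log M=o(U)$ because $\bar K\to\infty$. ∎

Thus, for $q=c=2$, the full antecedent set and $\log N=o(J)$, at most $2^{(1+o(1))M/4}$ prefixes are evaluated. For small $\lambda$, bound (1) gives $2^{(1+o(1))M}$. Our count also bounds certificates in the sense of (2).

**Proposition 3 (Upper bound on certificate length).** *There is a dictionary with $O(M\Lambda+N)$ members from which every data set on $X$ has a certificate.*

**Proof.** For a live set $Z$, let $V(Z)$ be the least additional cost of completing a prefix with antecedents $Z$. Then $V(\emptyset)=R^*(w)$. Set $V=0$ after the default rule.

Suppose $|d|\le K$. The rules of $d$ that capture something, followed by its default, form a path through live sets. By telescoping, $R(d,w)-R^*(w)$ equals $\lambda$ times the number of remaining rules, plus

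$$\sum_{\text{steps}}\bigl(\text{cost of step}+V(\text{next set})-V(\text{current set})\bigr).$$

Each summand is nonnegative and depends only on $w$ and the step. The indicator that $d$ takes a given step does not depend on $w$, and there are $O(M\Lambda)$ possible steps.

If $|d|>K$, write $R(d,w)-R^*(w)$ as the sum of $\lambda(K+1)-R^*(w)$, $\lambda(|d|-K-1)$, and the $2N$ error terms. All are nonnegative. Multiply the functions in each case by the indicator of that case. ∎

### 3.6 Lower Bound on Certificate Length

**Theorem 4 (Lower bound on certificate length).** *For every $\varepsilon\in(0,1/2)$ and integer $A\ge1$, there are $K_0$ and $A'$ with the following property. If $\bar K\ge K_0$, then there are a set $X$ of at most $J^{A'}$ vectors and a set $S$ of terms such that, for every dictionary with at most $2^{J^A}$ members, some data set on $X$ has no certificate shorter than $2^{(1-\varepsilon)L}$.*

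We use two lemmas. The first gives a sum of local functions whose minimum is hard to certify.

**Lemma 5 (Local sums need long certificates).** *For every $\delta\in(0,1/10)$ there is an integer $k$ such that, for all large $m$, some hypergraph on $[m]$ has at most $2m$ edges, all edge sizes and degrees at most $k$, and the following property.*

*Let $V\subseteq[m]$ have size at least $(1-\delta)m$. Let $\mathcal H$ be a nonempty family of nonnegative functions on $[Q]^V$, where $Q\ge(m+\log|\mathcal H|)^k$. Then there is a function $G=\sum_eG_e$, where each $G_e$ is a $\{0,1\}$-valued function of the coordinates in $e\cap V$, such that writing $G-\min G$ as a nonnegative combination of members of $\mathcal H$ requires at least $Q^{(1-6\delta)m}$ terms.*

**Proof.** See Appendix A. ∎

The second lemma lets us use nearly all of the $D$ terms with nonzero values, while keeping interacting terms apart.

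**Lemma 6 (Placement).** *For every $\delta\in(0,1)$ and $\Delta\ge1$ there is an integer $P$ with the following property. Given a graph of maximum degree at most $\Delta$ on a sufficiently large number $\nu$ of nodes, there are a family $\mathcal A$ of $c$-subsets of $[P]$ and a map $\tau$ into $\mathcal A$, defined on all but at most $\delta\nu$ nodes, such that:*

1. *each member of $\mathcal A$ is the image of at most $(1-\delta/2)\,c!\,\nu/P^c$ nodes;*
2. *if $u$ and $v$ are adjacent, no member of $\mathcal A$ meets both $\tau(u)$ and $\tau(v)$. In particular, these two sets are disjoint.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 4.** Put $\delta=\varepsilon/7$, take $k$ from Lemma 5, and let $\kappa=k(A+c+2)$. Asymptotic notation refers to $\bar K\to\infty$, which forces $J\to\infty$.

*Cells, blocks and tiles.* The set $S$ will be a disjoint union of *cells* of $r$ terms each. We start with $m$ *blocks* of $n$ cells each, where

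$$n=\Bigl\lceil\frac{\kappa\log J}{\log(r+1)}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{\bar K-1}n\Bigr\rfloor,\qquad Q=(r+1)^n.$$

Cells are arranged in $c$-dimensional boxes, called *tiles*. Let $\rho=\lfloor D/\bar K\rfloor$.

- If $\rho\le\sqrt J$, take $r=\rho$. Each block is one tile of shape $1\times\dots\times1\times nr$, cut into $n$ cells.
- If $\rho>\sqrt J$, take $r=\lfloor\rho^{1/c}\rfloor^c$. Each cell is its own cubical tile. Here $r\ge J^{1/3}$, so $n\le3\kappa$.

The tile sides are $O(\sqrt J\log J)$ in the first case and $O(J/\bar K^{1/c})$ in the second, so they are $o(J)$. In both cases the total volume is at most $r\bar K\le D$, and

$$m\to\infty,\qquad J^\kappa\le Q\le J^\kappa(D+1),\qquad m\log Q=(1-o(1))L. \tag{4}$$

*The antecedents.* Put the hypergraph of Lemma 5 on the blocks. Join two tiles if their blocks are equal or share an edge. This graph has bounded degree. Apply Lemma 6 with $\delta/(3\kappa)$, and drop every block that has an unmapped tile. The set $V$ of remaining blocks has size at least $(1-\delta)m$.

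Choose $P$ disjoint parts of $\lfloor J/P\rfloor$ attributes each. A member of $\mathcal A$, together with a nonzero value for each of its $c$ parts, defines a $c$-dimensional grid of terms. A term in the grid takes one attribute from each part and tests it for that part's value.

Each member of $\mathcal A$ has $(q-1)^c$ grids, with $(1-o(1))\,c!\,D/P^c$ terms in total. Tiles with sides $o(J)$ can fill all but an $o(1)$ fraction of a grid. By part 1 of Lemma 6, we can therefore place every remaining tile $u$ in a grid of $\tau(u)$, without overlap. Let $S$ be the union of the placed tiles.

*The feature vectors.* For a set $T$ of compatible terms, let $x_T$ satisfy their clauses and be zero elsewhere. Let $X$ consist of the vectors $x_T$ for which $T$ is one of the following:

- the empty set or a single term of $S$;
- a whole cell;
- a set of terms from the blocks of one edge, with at most one term per cell.

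Then $|X|\le1+2D+2mQ^k=J^{O(1)}$. We claim that

$$x_T\text{ satisfies }t\in S\quad\text{if and only if}\quad t\in T. \tag{5}$$

The tiles that meet $T$ are pairwise adjacent. So they use disjoint parts, and $x_T$ is well defined. Suppose that $x_T$ satisfies $t\in S$. The parts of $t$ form a member of $\mathcal A$ contained in the union of these tiles' parts. By part 2 of Lemma 6, this member equals $\tau(u)$ for one such tile $u$.

Thus $t$ lies in the smallest product set containing $T\cap u$. But $T\cap u$ is already a product set: it is a cell, a single term, or a subset of a line. This proves (5).

*Many tied lists.* Let $K'=n|V|\le K-1$ be the number of cells. Define $w_0$ by placing weight $\lambda$ on $(x_E,1)$ for each cell $E$, and weight $1-\lambda K'$ on $(\mathbf 0,0)$. Call a list *regular* if it has default 0, all its rules predict 1, and it uses at most one term from each cell.

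If a list has default 0, then by (5) a cell $E$ contributes

$$\lambda\bigl(\text{number of rules from }E+\mathbf 1[d(x_E)=0]\bigr)$$

to its objective. So regular lists have objective $\lambda K'$, and other lists with default 0 have objective at least $\lambda K'+\lambda$. A list with default 1 has objective at least $1-\lambda K'\ge\lambda K'+2\lambda$.

For any data set $w_1$ on $X$, form $w$ by removing weight $\lambda/4$ from $(\mathbf 0,0)$ and distributing it according to $w_1$. Every objective changes by at most $\lambda/4$. Hence all optimal lists for $w$ are regular, and on regular lists

$$R(d,w)=\lambda K'+\frac\lambda4\sum_{x,y}w_1(x,y)\mathbf 1[d(x)\ne y]. \tag{6}$$

*Breaking the ties.* Fix an order on $S$. The regular lists in this order correspond to $[Q]^V$, since each cell offers $r+1$ choices. Restrict the dictionary to these lists. By (4) and the choice of $\kappa$, Lemma 5 applies and gives a function $G$.

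Let $z_t$ indicate that a regular list $d$ uses $t$. Each $G_e$ is an integer combination of products $\prod_{t\in T}z_t$, where $T$ has at most one term per cell from the blocks of $e$. By (5),

$$1-d(x_T)=\prod_{t\in T}(1-z_t),\qquad\text{so}\qquad\prod_{t\in T}z_t=\sum_{T'\subseteq T}(-1)^{|T'|}\bigl(1-d(x_{T'})\bigr).$$

Therefore $G=\text{constant}+\sum_x\alpha_xd(x)$, with integers $\alpha_x$. They are not all zero, since $G$ is not constant.

Let $w_1$ give weight proportional to $|\alpha_x|$ to $(x,0)$ if $\alpha_x>0$, and to $(x,1)$ if $\alpha_x<0$. By (6), $R(d,w)-R^*(w)$ is a positive multiple of $G-\min G$ on regular lists. Every certificate thus has length at least $Q^{(1-6\delta)m}$. By (4), this is at least $2^{(1-\varepsilon)L}$ for large $\bar K$. ∎

The proof uses identity (2) only on regular lists in a fixed order. We rely on this next.

### 3.7 Lower Bounds for Mathematical Programming

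A linear program *solves* $(X,S,\lambda)$ if its constraints do not depend on $w$, its objective $\varphi(w,v)$ is affine in each argument, and its minimum equals $R^*(w)$ for all $w$. It may have any number of variables and equations.

A *branch-and-cut scheme* has $n$ variables and an objective of the same form. Each list $d$ has a feasible point $v_d$ with $\varphi(\cdot,v_d)=R(d,\cdot)$. A pool of inequalities is fixed before $w$ is known. It includes the constraints, cuts valid for all $v_d$, and both sides of every permitted branching. Branchings partition the points $v_d$. A tree certifies optimality if the linear relaxation at each leaf is infeasible or has value at least $R^*(w)$.

**Corollary 7 (Lower bounds for linear, dynamic and integer programs).** *Fix $\varepsilon$ and $A$, and let $\bar K$ be sufficiently large. There are $X$ and $S$, with $N=J^{O(1)}$, such that:*

1. *every linear program that solves $(X,S,\lambda)$ has at least $2^{(1-\varepsilon)L}$ inequalities;*
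2. *every circuit of binary $\min$ and $+$ gates that computes $R^*(w)$ from $w$ and constants has $\Omega(2^{(1-\varepsilon)L})$ gates;*
3. *every branch-and-cut scheme with a pool of size at most $2^{J^A}$ has a data set for which each certifying tree of depth at most $J^A$ has at least $2^{(1-\varepsilon)L}/(n+1)$ leaves.*

**Proof.** Apply Theorem 4 with dictionary exponent $\max(c+1,2A+1)$.

For part 1, fix a regular list $d$. Choose $w_1$ with full support and with $w_1(x,d(x))>w_1(x,1-d(x))$ for all $x$. By (5) and (6), the only optimal lists for the resulting $w$ are the reorderings of $d$. Thus $R^*=R(d,\cdot)$ near $w$, which is an interior point of the simplex.

Let $v_d$ be an optimal solution of the linear program at $w$. The affine function $\varphi(\cdot,v_d)-R(d,\cdot)$ is nonnegative near $w$ and zero at $w$, so it vanishes identically.

By duality, for every data set $w$, the difference $\varphi(w,v_d)-R^*(w)$ is a nonnegative combination of the slacks at $v_d$, with coefficients independent of $d$. So the slacks form a dictionary on regular lists that certifies every data set. Either Theorem 4 applies to it, or it has more than $2^{J^{c+1}}\ge2^L$ members.

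For part 2, we use the standard passage from dynamic to linear programs (Martin et al., 1990). Give each node of the circuit a variable. Bound an input variable above by its input, a sum variable by the sum of its two children, and a minimum variable by each child. The largest feasible output value is the value of the circuit. The dual of this program solves $(X,S,\lambda)$ and has $O(1)$ inequalities per gate.

For part 3, apply duality at each feasible leaf. It writes $\varphi(w,v)-R^*(w)$ as a nonnegative constant plus a nonnegative combination of at most $n$ slacks. Multiply by the indicator that $v_d$ reaches the leaf, and sum over leaves. The result is a certificate with at most $n+1$ terms per leaf. Each function in it is specified by at most $J^A+1$ pool members, so the dictionary has size $2^{O(J^{2A})}$. ∎

### 3.8 Lower Bound for All Search Policies

The same construction, with simpler labels, limits the extensions that Angelino et al. propose.

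**Proposition 8 (Lower bound on prefix evaluations).** *For the sets $X,S$ of Theorem 4, there is a data set on which CORELS evaluates at least $2^{(1-\varepsilon)L}$ prefixes under every search policy, even with the equivalent support and similar support bounds of §3.2.*

**Proof.** In (6), let $w_1$ be uniform on the pairs $(x_{\{t\}},y)$, for $t\in S$ and $y\in\{0,1\}$. Each pair receives weight $\beta=\lambda/(8M)$. A prefix $\pi$ with antecedent set $Z$ has

$$b(\pi)=(\lambda+\beta)|Z|,\qquad b_0(\pi)=\beta(M-|Z|),$$

while $R^*(w)=\lambda K'+\beta M$.

Suppose that $Z$ has at most one term per cell and $|Z|\le K'-2$. Then $\pi$ passes the objective bounds. Each rule correctly classifies the positive weight on its cell's vector, so $\pi$ also passes the support bounds. For a prefix $\pi'$ with antecedent set $Z'\ne Z$, the two prefixes capture different data, and

$$\chi\ge\lambda(|Z|-|Z'|)+2\beta|Z\triangle Z'|>b(\pi)-b(\pi').$$

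Hence $\pi$ can only be discarded in favor of one of its permutations. These all have the same $b$, so a retained one is never replaced. By induction on $|Z|$, every such set is expanded. There are at least $(r+1)^{K'-2}\ge2^{(1-\varepsilon)L}$ of them. ∎

### 3.9 Permutation Bound versus Equivalent Support Bound

For subexponential $N$, the permutation bound already attains the exponent $D$. This fails once $N$ is exponential, at any rate.

**Theorem 9 (Separation of the symmetry bounds).** *Fix $\alpha\in(0,1]$ and let $S$ contain all antecedents. There are $\lambda>0$ and a data set with $N\le q^{\alpha J}J^{O(1)}$ on which breadth-first CORELS evaluates at least $2^{(1+\theta-o(1))D}$ prefixes, where*

$$\theta=\bigl(1-(1-\alpha)^c\bigr)\Bigl(\frac{\log(2^q-1)}{q-1}-1\Bigr)>0.$$

*For $q=2$ and $\alpha=1$, this is $3^{(1-o(1))D}$. In contrast, for $q=2$, breadth-first CORELS with the equivalent support bound evaluates at most $2^{(1+o(1))D}$ prefixes on every data set.*

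**Proof.** Reserve $c+1$ attributes. Order the other $J'=J-c-1$ attributes, and let $W$ be the last $\lfloor\alpha J'\rfloor$ of them. The observations are of two kinds.

- Take one positive observation for each nonzero vector that vanishes on the reserved attributes and has at most $c$ nonzero entries outside $W$.
- Take $M+2$ copies of each vector that is binary on the reserved attributes and zero elsewhere, labeled by its parity.

Let $\lambda$ be the weight of one observation. In any list, the first rule that captures a parity vector, possibly the default, ignores some reserved attribute. It therefore captures two vectors of opposite parity. Thus $R^*(w)\ge\lambda(M+2)$.

A live prefix that captures no parity vector passes the support bounds and has $b+b_0+\lambda\le\lambda(M+1)$. By induction on length, its antecedent set is expanded. We now construct many such sets.

A *head* $H$ is a conjunction of $c-1$ clauses with nonzero values, on unreserved attributes. For each head $H$ and each unreserved attribute $j$ after all its attributes, choose a proper subset $F_{H,j}\subsetneq\{0,\dots,q-1\}$. Require $0\notin F_{H,j}$ if $j\notin W$. Take all terms $H\wedge(x_j=a)$ with $a\in F_{H,j}$, in increasing order of the last attribute of the head. None of them holds on a parity vector.

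This prefix is live. To find a vector captured by $H\wedge(x_j=a)$, satisfy this term. Give each other unreserved attribute $j'$ after $H$ a value outside $F_{H,j'}$, using zero if $j'\notin W$. Set all remaining attributes to zero. The resulting vector is in $X$ and satisfies no other chosen term with head $H$. Its first $c-1$ nonzero attributes are those of $H$, so any other head that it satisfies ends later than $H$.

There are $(1-o(1))D/(q-1)$ pairs $(H,j)$. A fraction $1-(1-\alpha)^c+o(1)$ have $j\in W$ and offer $2^q-1$ choices. The rest offer $2^{q-1}$ choices. Multiplying gives the lower bound.

With the equivalent support bound, each captured set is expanded at most once per prefix length. For $q=2$, each captured set is the restriction to $X$ of a $c$-DNF function. For fixed $c$, there are $(1+o(1))2^{\binom Jc+J}$ such functions (Balogh et al., 2023). Multiplying by $O(M^2)$ gives the upper bound. ∎

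## 4. Summary and Future Work on Bounds

For subexponentially many feature vectors, we have determined the worst-case exponent of certification in two ranges. It is $(q-1)^c\binom Jc$ to first order when $\lambda\le1/(2D)$. It is $\frac1{2\lambda}\log(\lambda D)$ to first order when $1/D\ll\lambda\ll1$. Breadth-first CORELS attains both, and no certificate of the form (2) with a dictionary of size $2^{J^A}$ improves on either.

Two questions about the bounds remain. When $\lambda=\Theta(1/D)$, our exponents can differ by a factor of up to two. When $q\ge3$ and $N$ is exponential, we do not know whether the equivalent support bound still attains the exponent $D$.

Our lower bounds also have limits. They are asymptotic, and they do not predict performance on typical data. Theorem 4 chooses its antecedent set, and we have not proved it for the set of all antecedents. Its polynomial bound on $N$ grows with $A$, so it does not cover dictionary functions long enough to encode all the labels.

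## Appendix A. Proof of Lemma 5 (Local Sums Need Long Certificates)

We construct a linear functional that is at most $-1$ on $G-\min G$ and at least $-1/2$ on any short nonnegative representation of it. Throughout, $m$ is large in terms of $\delta$, and $|y|$ denotes Hamming weight.

**A sparse linear system.** Let $\mathbb F$ be a field of characteristic two and size $p>16^{2/\delta}$. Choose $\Delta$ with $(1-\delta/8)^\Delta\le1/p$. Put $k=\max(2\Delta,\lceil8/\delta\rceil)$ and $\ell=\lfloor\delta m/4\rfloor$.

Form a $2m\times m$ matrix $\Phi$ with independent columns. Each column is a sum of $\Delta$ independent random unit vectors, with independent uniform coefficients in $\mathbb F$.

Fix $y$ with $\ell<|y|\le2\ell$. An entry of $y^\top\Phi$ is uniform unless all $\Delta$ unit vectors miss the support of $y$. So it is zero with probability at most $2/p$. The probability of at least $\delta m$ zeros is at most $2^m(2/p)^{\delta m}\le4^mp^{-\delta m}$. There are at most $4^mp^{\delta m/2}$ such vectors $y$. By a union bound, we can fix $\Phi$ so that $|y^\top\Phi|>(1-\delta)m$ for all of them.

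Delete the rows with more than $2\Delta$ nonzero entries. At least $3m/2$ rows remain. Their supports are the edges of our hypergraph.

Given $V$, set the columns outside $V$ to zero, and regard functions on $[Q]^V$ as functions on $[Q]^m$. We still have

$$\ell<|y|\le2\ell\quad\Longrightarrow\quad|y^\top\Phi|>(1-2\delta)m. \tag{7}$$

**A signed density.** For $I\subseteq[m]$ with $|I|\le(1-2\delta)m$, define

$$W_I=\{y:\ |y|\le\ell,\ \operatorname{supp}(y^\top\Phi)\subseteq I\}.$$

By (7), this set is closed under addition, so it is a subspace. A subspace of dimension $j$ contains a vector of weight at least $j$, so $\dim W_\emptyset\le\ell$. The left kernel of $\Phi$ has dimension at least $m/2>\ell$. Choose $\beta$ orthogonal to $W_\emptyset$ but not to the left kernel. Then $\Phi z=\beta$ has no solution. Let $\operatorname{viol}(z)\ge1$ be the number of equations that $z$ violates.

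Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and put

$$\mu(z)=\frac1{|W_\emptyset|}\sum_{|y|\le\ell}\psi(\langle y,\Phi z-\beta\rangle).$$

Then $|\mu|\le p^{2m}$. For uniform $z$ and $|I|\le(1-2\delta)m$,

$$\mathbb E[\mu\mid z_I]=\frac{|W_I|}{|W_\emptyset|}\,\mathbf 1\bigl[\langle y,\Phi z-\beta\rangle=0\text{ for all }y\in W_I\bigr]\ge0. \tag{8}$$

If $I$ is the support of a row, then $W_I$ contains that row's unit vector. So (8) vanishes wherever that equation fails. Together with the case $I=\emptyset$, this gives

$$\mathbb E\mu=1,\qquad\mathbb E[\mu\cdot\operatorname{viol}]=0. \tag{9}$$

**Decomposing the dictionary.** Restrict each coordinate to a subset whose size is the largest multiple of $p$ not exceeding $Q$, and call this size $Q$ from now on. We lose at most a factor of two in $Q$, so it suffices to prove the bound $s_0=Q^{(1-5\delta)m}$. Discard dictionary functions that are now zero, and scale the others to have mean one.

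Call $h\in\mathcal H$ *flat* if $\max h\le\Theta:=8mp^{2m}s_0$. Put $\zeta=1/(16mp^{2m})$. View a flat $h$ as a probability density on $[Q]^m$, and split its domain into pieces as follows.

While the remaining set $\Omega$ has probability greater than $\zeta$, choose an inclusion-maximal $I$ for which some value $\xi_I^*$ has

$$\Pr[\xi_I=\xi_I^*\mid\Omega]\ge Q^{-\delta|I|}.$$

The empty set always qualifies. Remove $\Omega\cap\{\xi_I=\xi^*_I\}$ as a piece. By maximality, conditioned on this piece, any given values of $j$ coordinates outside $I$ have probability at most $Q^{-\delta j}$.

Flatness gives $\zeta Q^{-\delta|I|}\le\Theta Q^{-|I|}$. Since $\Theta/\zeta\le Q^{(1-4\delta)m}$, it follows that

$$|I|\le\frac{1-4\delta}{1-\delta}\,m\le(1-3\delta)m. \tag{10}$$

**Choosing $G$.** Identify $[Q]$ with $[Q/p]\times\mathbb F$. Define $f_i(u,\alpha)=\alpha+\phi_i(u)$, where all values $\phi_i(u)\in\mathbb F$ are independent and uniform. For every outcome, the coordinatewise map $f$ sends the uniform distribution on $[Q]^m$ to the uniform distribution on $\mathbb F^m$.

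Fix a piece, and a vector $a\in\mathbb F^m$ of weight $j\ge1$ supported outside its set $I$. Put

$$Y_a=\mathbb E_{\text{piece}}\,\psi(\langle a,f(\xi)\rangle).$$

This is a multilinear polynomial of degree $j$ in the independent uniform signs $\psi(a_i\phi_i(u))$. Its monomials correspond to choices of $u_i$ for $i\in\operatorname{supp}(a)$. Each coefficient is bounded in absolute value by the probability of that choice, which is at most $(pQ^{-\delta})^j$. These probabilities sum to one, so $\mathbb E_\phi Y_a^2\le(pQ^{-\delta})^j$.

Bonami's inequality states that a degree-$j$ polynomial $Y$ in independent uniform signs obeys $\|Y\|_t\le(t-1)^{j/2}\|Y\|_2$ for $t\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $t=(24/\delta)(m+\log|\mathcal H|)$. Our hypothesis on $Q$ gives $tp\le Q^{\delta/4}$. By Markov's inequality,

$$\Pr_\phi\bigl[|Y_a|>Q^{-\delta j/4}\bigr]\le(tpQ^{-\delta/2})^{jt/2}\le Q^{-3(m+\log|\mathcal H|)}.$$

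There are at most $|\mathcal H|Q^mp^m$ choices of function, piece and $a$. We can therefore fix $f$ so that, for all of them,

$$|Y_a|\le Q^{-\delta|a|/4}. \tag{11}$$

Set $G=\operatorname{viol}\circ f$. Extend each $f_i$ arbitrarily to the values removed earlier. This does not change $\min G$, because $f$ is already onto.

**Evaluating a piece.** On a piece, $f(\xi)_I$ has a fixed value $z^*$. With $Y_0=1$, Fourier inversion on the other coordinates gives

$$\mathbb E_{\text{piece}}\,\mu(f(\xi))=\sum_aY_a\,\mathbb E\bigl[\mu(z)\psi(\langle a,z\rangle)\mid z_I=z^*\bigr].$$

The term $a=0$ is $\mu_0=\mathbb E[\mu\mid z_I=z^*]\ge0$. If $|a|\le\delta m$, then (10) lets us apply (8) to $I\cup\operatorname{supp}(a)$. So the conditional expectation in that term has absolute value at most $\mu_0$. By (11) and $2mp\le tp\le Q^{\delta/4}$,

$$\sum_{a\ne0}|Y_a|\le(1+pQ^{-\delta/4})^m-1<1.$$

Thus the terms with $|a|\le\delta m$ have a nonnegative sum. The other terms have total absolute value at most $p^{3m}Q^{-\delta^2m/4}\le1/(16m)$.

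Average over the pieces. The leftover set contributes at least $-\zeta p^{2m}=-1/(16m)$. Hence every flat $h$ obeys

$$\mathbb E[h\cdot(\mu\circ f)]\ge-\frac1{8m}. \tag{12}$$

**Conclusion.** Suppose that $G-\min G=\sum_{i\le s}\gamma_ih_i$, with $\gamma_i\ge0$ and $s\le s_0$. The left side lies between $0$ and $2m$. Therefore $\sum_i\gamma_i\le2m$, and $\gamma_i\le2m/\Theta$ whenever $h_i$ is not flat.

Multiply by $\mu\circ f$ and take expectations. By (12), the flat terms contribute at least $-1/4$. The others contribute at least $-s_0(2m/\Theta)p^{2m}=-1/4$. But by (9), the left side becomes $-\min G\le-1$, a contradiction. ∎

## Appendix B. Proof of Lemma 6 (Placement)

Put $s=2c\Delta$ and $a=\lceil8c^2s/\delta\rceil$. Identify $[P]$ with the set of strings $[a]^s$. Let $\mathcal A$ consist of the $c$-sets whose strings pairwise differ in every coordinate.

Replace each node by $c$ copies, and join all copies of adjacent nodes. The new graph has degree at most $c\Delta$, so it has a proper edge coloring with $s$ colors. Give each edge an independent uniform symbol from $[a]$. Then give each copy a string. Its $i$th coordinate is the symbol of its edge of color $i$, or a fresh uniform symbol if it has no such edge. Let $\tau(u)$ be the set of strings of the copies of $u$.

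The $c$ strings of one node are independent and uniform. So $\tau(u)\notin\mathcal A$ with probability at most $c^2s/a\le\delta/8$. Remove these nodes.

The number of nodes mapped to a fixed member of $\mathcal A$ has mean $c!\,\nu/P^c$. Its variance is $O(\nu)$, because nonadjacent nodes receive independent strings. Remove further nodes until part 1 holds. Since $|\mathcal A|\le P^c/c!$, this removes at most $\delta\nu/2+O(\sqrt\nu)$ nodes in expectation. Some outcome therefore removes at most $\delta\nu$ nodes in all.

Let $u$ and $v$ be adjacent remaining nodes. Every string of $\tau(u)$ agrees with every string of $\tau(v)$ in some coordinate. Suppose that a member of $\mathcal A$ contains $\sigma\in\tau(u)$ and $\sigma'\in\tau(v)$. They agree somewhere, so $\sigma=\sigma'$. Since $c\ge2$, another string of $\tau(u)$ also agrees somewhere with $\sigma'=\sigma$. This contradicts $\tau(u)\in\mathcal A$, and proves part 2. ∎
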